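# Two-Hidden-Layer ReLU Networks of Optimal Size Robust to Adversarial Examples

Claude

*Autonomous unpublished manuscript*

**Abstract:** A classifier is robust to adversarial attacks of size $r$ when any two inputs that receive different labels are more than $r$ apart. Paluzo-Hidalgo, Gonzalez-Diaz, Gutiérrez-Naranjo and Heras proved that every labelled dataset is characterized by a two-hidden-layer network with this property, for $r$ small enough and with no bound on the number of neurons. We determine the order of that number for ReLU networks and every admissible $r$. Fix a dimension $d\ge2$, a norm and the number of classes, and consider $n$ points whose classes are at distance $\delta$. For every $0<r<\delta$, two hidden layers with $O(\sqrt n+n\sqrt{r/\delta})$ neurons suffice. This is optimal, already for two classes, whenever the label is given by the largest logit. For the Euclidean norm, $5n$ neurons suffice in every dimension. Finally, with a threshold in the output layer, the number of neurons needed to reach every $r<\delta$ becomes $\Theta(\sqrt{nd})$ for $d\le n$.

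**Keywords:** neural network; adversarial examples; global robustness; memorization

## 1. Introduction

An adversarial example is a small perturbation of an input that changes the label assigned by a model [1]. Such examples are ruled out everywhere, and not only near the training data, if regions with different labels are separated by a band in which no label is assigned. This notion of robustness is the one studied in [2]. With an explicit abstention class, it is called global robustness in [3].

The main theorem of [2] says that every finite labelled dataset is characterized by a two-hidden-layer network robust to attacks of size $r$, provided that $r$ is small enough. The admissible $r$ depends on a Delaunay triangulation of the data. The network has $d+1$ first-layer neurons for each maximal simplex of an iterated barycentric subdivision, and the number of iterations is not bounded.

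In this paper, we find the optimal form of that theorem for ReLU networks. Let the dataset have $n$ points, and let $\delta$ be the least distance between points with different labels, so that $r<\delta$ is necessary. Our main result (Theorem 2) is that, in every fixed dimension $d\ge2$ and for every norm, the worst-case number of hidden neurons is

$$\Theta\big(\sqrt n+n\sqrt{r/\delta}\,\big),\qquad\text{uniformly for }0<r<\delta .$$

There are no logarithmic factors and no assumptions on the position or diameter of the data. The constant in the upper bound is polynomial in $d$ and linear in the number of classes. The lower bound holds for two classes and every output activation that, like the softmax, preserves the set of largest logits.

For the upper bound, points in crowded regions share a fine grid of first-layer neurons. Almost all other points are covered by rectangles in a random planar projection, and a few second-layer neurons draw many rectangles at once. For the lower bound, we exhibit $O(\sqrt{\delta/r})$ points that one hidden layer cannot classify robustly at any width. Each copy of this configuration forces a first-layer hyperplane to pass near it.

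We now compare with earlier work. The number of simplices in the construction of [2] was reduced in [4]. In [3], certifiably robust Lipschitz classifiers are shown to exist, without a bound on network size. In [5], Lipschitz extensions for the $\ell_1$ and $\ell_\infty$ norms are realized with width $O(n)$ and depth $O(\log n)$. Every ReLU network can be simulated with two hidden layers [6], and every $r<\delta$ is easily reached with $O(nd)$ neurons by placing a small pyramid at each data point. The issue is therefore the size. Without robustness, two hidden layers need $\Theta(\sqrt n)$ neurons [7,8].

The closest quantitative results concern *robust memorization*, where the output must be constant on a ball of radius $\mu$ around each data point [9–11]. These constructions have depth growing with $n$. For $\mu$ near $\delta/2$, those of [9,10] have size at least of order $nd$. Kim, Moon and Yun [11] obtain $\tilde O(\sqrt n)$ parameters when $\mu/\delta=O(1/(n\sqrt d))$. For $\mu/\delta=O(1/\sqrt d)$, they obtain $\tilde O(nd^{1/4}\sqrt{\mu/\delta})$ parameters beyond that range if a small part of each ball may be misclassified. Our networks can also be made constant on such balls, with no error, two hidden layers and global robustness. In fixed dimension they use $o(n)$ neurons whenever $r+\mu=o(\delta)$. In the Euclidean case they use $O(n\log^2n)$ neurons in every dimension, at any fixed fraction of the optimal radii. We count neurons, and do not claim to improve the parameter counts of deep networks. We know of no earlier matching bounds for the robustness notion of [2].

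Several ingredients come from elsewhere. Using the first layer to change the biases of the second from one slab to the next goes back to [7,8]. Treating the data in groups that one projection can separate is an idea of [11], and datasets with no good projection appear in [10]. Lemma 3 is a geometric Bloom filter [12]. Bounding collisions in a projection by a potential is Kaufman's method [13]. That the creases of a one-hidden-layer network are whole hyperplanes is folklore. The dimension count in Theorem 3 is in the spirit of [14].

Section 2 contains the definitions and the standard facts that we use. Section 3 constructs networks with prescribed supports. Section 4 applies them to classification and proves the lower bounds. Section 5 lists the questions that remain open.

## 2. Background

Throughout, $d\ge2$. Attacks are measured in a norm $\|\cdot\|$ on $\mathbb R^d$. The Euclidean norm is $|\cdot|$, and $B(c,s)$ is a closed Euclidean ball. We put $\sigma(t)=\max\{t,0\}$ and apply it to vectors coordinatewise. The notation $A\lesssim A'$ means $A\le Cd^CA'$ for an absolute constant $C$.

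**Definition 1.** *A labelled dataset $D$ with $k\ge2$ classes is a set $P\subset\mathbb R^d$ of $n$ points with a nonconstant map $\ell:P\to\{1,\dots,k\}$. Its separation is $\delta=\min\{\|p-q\|:\ell(p)\ne\ell(q)\}$.*

**Definition 2.** *A two-hidden-layer ReLU network is a map $\mathcal N=\phi\circ z$, where*

$$z=A_3\circ\sigma\circ A_2\circ\sigma\circ A_1:\mathbb R^d\to\mathbb R^k,$$

*the maps $A_i$ are affine, and the output activation $\phi$ takes values in the probability simplex. The coordinates $z_j$ are the logits. The size is $d_1+d_2$, where $d_1,d_2$ are the widths of the hidden layers. The network is standard if $y$ and $\phi(y)$ attain their maxima at the same set of coordinates for every $y\in\mathbb R^k$.*

The softmax is standard. So is the sparsemax [15], defined by $\phi(y)_j=\sigma(y_j-\tau)$, with $\tau$ chosen so that the coordinates add up to one.

**Definition 3** (adapted from [2], Definitions 13–15). *Let $e_1,\dots,e_k$ be the one-hot vectors. A point $x$ has label $j$ if the $j$-th coordinate of $\mathcal N(x)$ is strictly larger than all the others. We say that $\mathcal N$*

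- *characterizes $D$ if $\mathcal N(p)=e_{\ell(p)}$ for all $p\in P$;*
- *is robust to attacks of size $r$ if $\|x-x'\|>r$ whenever $x$ and $x'$ have different labels;*
- *has confidence radius $\mu\ge0$ if $\mathcal N(x)=e_{\ell(p)}$ whenever $p\in P$ and $\|x-p\|\le\mu$.*

The last property is not required in [2], and for $\mu=0$ it is the same as the first. Looking at the segment between a closest pair with different labels, we see that the three properties together force $r+2\mu<\delta$.

**Theorem 1** ([2], Theorem 3). *Every labelled dataset is characterized by a two-hidden-layer network, with suitable activation functions, that is robust to attacks of size $r$ for some $r>0$.*

We will use the following standard facts.

- **(F1)** If $v$ is a uniformly random unit vector of $\mathbb R^d$ and $y\ne0$, then $\Pr[|v\cdot y|\le t]\le t\sqrt d/|y|$.
- **(F2)** In suitable linear coordinates, $|x|\le\|x\|\le\sqrt d\,|x|$ (John). Every normed plane has coordinates in which $\max\{|x_1|,|x_2|\}\le\|x\|\le|x_1|+|x_2|$ (Auerbach). See [16].
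- **(F3)** Every finite family of balls has a pairwise disjoint subfamily that covers the original union once the radii are tripled (Vitali).
- **(F4)** A semialgebraic family of nonempty sets has a semialgebraic choice function. Neither semialgebraic maps nor closures increase the dimension of a semialgebraic set. See [17].

## 3. Localized ReLU Neural Networks

In this section, we build the pieces from which the logits will be assembled.

**Definition 4.** *A function $F:\mathbb R^d\to\mathbb R$ is a bump for $(A,U)$ if $F\ge0$ everywhere, $F\ge1$ on $A$, and $F=0$ outside $U$. It has size $W$ if it is a logit of a two-hidden-layer ReLU network of size at most $W$.*

A sum of bumps is a bump for the unions of the corresponding sets, and the sizes add.

**Lemma 1.** *For $s>0$, there is a bump of size $2d+1$ for $(B(c,s),B(c,2s\sqrt d))$.*

**Proof.** Take $\sigma\big(1-s^{-1}\sum_{i=1}^d[\sigma(x_i-c_i-s)+\sigma(c_i-x_i-s)]\big)$. □

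The next construction rests on the following identity, valid for $a\le b$ and $w\ge0$:

$$\sigma\big(w-\operatorname{dist}(y,[a,b])\big)=\sigma(y-a+w)-\sigma(y-a)-\sigma(y-b)+\sigma(y-b-w).\tag{1}$$

Given linear functions $X,Y$ on $\mathbb R^d$ and intervals $I,J$, put

$$[I\times J]_t=\{x:\operatorname{dist}(X(x),I)\le t,\ \operatorname{dist}(Y(x),J)\le t\}.$$

**Lemma 2.** *Let $\mathbb R$ be partitioned into $M$ intervals of length at least one, called bands. Consider a family of bounded rectangles $I\times J$ in which each $I$ is a band and each band occurs at most $T$ times. There is a bump of size $4M+2+24T$ for $(\bigcup[I\times J]_1,\bigcup[I\times J]_2)$.*

**Proof.** Number the bands from left to right, and number the rectangles over each band. Split the rectangles according to their own number and the number of their band modulo $6$. This gives $6T$ subfamilies, in each of which the bands are at mutual distance at least $5$.

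Fix a subfamily and put $w(t)=\sum_I\min\{1,\sigma(2-\operatorname{dist}(t,I))\}$. For each of its rectangles, let $a(t)=\inf J-1$ and $b(t)=\sup J+1$ on the $2$-neighborhood of $I$. Extend $a$ and $b$ linearly between these neighborhoods and by constants at both ends. Then

$$\sigma\big(w(X)-\operatorname{dist}(Y,[a(X),b(X)])\big)$$

is a bump for the subfamily.

All breakpoints of all the functions $w,a,b$ are at distance $1$ or $2$ from an endpoint of a band. Hence $w(X),a(X),b(X)$ are affine combinations of one common set of at most $4M$ neurons $\sigma(X-t)$. Two more first-layer neurons give $Y=\sigma(Y)-\sigma(-Y)$. By (1), each subfamily needs four second-layer neurons. □

The last construction treats sets that can be covered by balls of small total radius. From now on, $\mu_0=1/(9d)$.

**Lemma 3.** *Let $K\ge1$ be an integer. Let a finite set $Q$ be covered by balls whose radii are at least one and add up to at most $M$. Suppose that $Q$ is partitioned into $g$ groups, each consisting of at most $K$ points at mutual Euclidean distance at least $8dK$. Then there is a bump of size $\lesssim M+g+\#Q/K$ for $(\bigcup_{q\in Q}B(q,\mu_0),\bigcup_{q\in Q}B(q,1))$.*

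**Proof.** Let $V$ consist of the coordinate basis and of $d(d+1)$ independent, uniformly random orthonormal bases. For $G\subseteq Q$ and $v\in V$, define $\chi_{G,v}$ on the grid $\mu_0\mathbb Z$ to be $1$ at the nodes within $2\mu_0$ of $v\cdot G$ and $0$ at the other nodes, and interpolate linearly. This function equals $1$ within $\mu_0$ of $v\cdot G$ and vanishes at distance greater than $3\mu_0$. Put

$$F_G(x)=\sigma\Big(1-\sum_{v\in V}\big(1-\chi_{G,v}(v\cdot x)\big)\Big).$$

Then $F_G=1$ on $B(q,\mu_0)$ for $q\in G$. Each $F_G$ uses one second-layer neuron. They all share the first-layer neurons $\sigma(v\cdot x-t)$, where $v\in V$ and $t$ is a node within $3\mu_0$ of $v\cdot Q$. By the covering hypothesis, there are $\lesssim M$ of these.

Let $G$ be a group. Let $\Gamma$ be the set of points $y$ such that, for every $i$, the coordinate $y_i$ is the $i$-th coordinate of some point of $G$. Thus $\#\Gamma\le K^d$. Suppose that $F_G(x)>0$. Then $\chi_{G,v}(v\cdot x)>0$ for all $v\in V$. The coordinate basis gives $y\in\Gamma$ with $|x-y|\le3\mu_0\sqrt d\le1/3$, and consequently

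$$\text{for every }v\in V\text{ there is }q\in G\text{ with }|v\cdot(y-q)|\le6\mu_0\sqrt d=\tfrac{2}{3\sqrt d}.\tag{2}$$

Call $G$ *bad* if (2) holds for some $y\in\Gamma$ with $\operatorname{dist}(y,G)>2/3$. If $G$ is not bad, then $F_G$ vanishes at distance greater than $1$ from $G$.

Fix $y\in\Gamma$ with $\operatorname{dist}(y,G)>2/3$. List $G$ as $q_1,q_2,\dots$ in order of increasing distance $s_j=|y-q_j|$, and put $S=8dK$. For $j\ge2$ we have $s_j\ge S/2$. Comparing volumes gives $j(S/2)^d\le(s_j+S/2)^d\le(2s_j)^d$, so $s_j\ge Sj^{1/d}/4$.

Every orthonormal basis contains a vector $v$ with $|v\cdot(y-q_1)|>2/(3\sqrt d)$. For that vector, (2) requires some $q_j$ with $j\ge2$. By (F1), a given random basis therefore satisfies (2) with probability at most

$$d\sum_{j\ge2}\frac1{s_j}\le\frac{4d}{S}\cdot2K^{1-1/d}=K^{-1/d}.$$

By independence and a union bound, $G$ is bad with probability at most $K^dK^{-(d+1)}=1/K$.

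We can thus fix $V$ so that at most $\#Q/K$ points lie in bad groups. Split those groups into singletons, which are never bad, and add all the functions $F_G$. □

## 4. Classification with Localized ReLU Neural Networks

Bumps with distant supports give robust classifiers.

**Lemma 4.** *For each class $j$, let $z_j$ be a bump for $(A_j,U_j)$, where $A_j$ contains every $x$ with $\|x-p\|\le\mu$ for some $p$ of class $j$. Suppose that $\|x-x'\|>r$ for all $x\in U_i$, $x'\in U_j$ and $i\ne j$. Then $\operatorname{sparsemax}\circ z$ characterizes $D$, has confidence radius $\mu$, and is robust to attacks of size $r$.*

**Proof.** On $A_j$ we have $z_j\ge1$ and all other coordinates vanish, so the output is $e_j$. A point with label $j$ satisfies $z_j>0$ and hence lies in $U_j$. □

We first give two bounds that do not depend on the dimension in the Euclidean case. As in [2], the first one uses barycentric coordinates, but it needs no triangulation or subdivision.

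**Proposition 1.** *For every $0<r<\delta$, some standard two-hidden-layer ReLU network of size at most $3n+2d$ characterizes $D$ and is robust to attacks of size $r$. For the Euclidean norm, size $5n$ suffices.*

**Proof.** Let $S_1$ be a maximal affinely independent subset of $P$, let $S_2$ be one of $P\setminus S_1$, and so on. The affine hulls of $S_1,S_2,\dots$ form a decreasing chain. Hence there are affine functions $\psi_1,\dots,\psi_d$ such that the hull of $S_i$ is $\{\psi_1=\dots=\psi_{c_i}=0\}$, where $c_i$ is its codimension.

For $q\in S_i$, extend the barycentric coordinate of $q$ in the simplex $S_i$ to an affine function $\lambda_q$ on $\mathbb R^d$. For $p\in S_i$, the function

$$h_p=\sum_{q\in S_i\setminus\{p\}}|\lambda_q|+\sum_{t\le c_i}|\psi_t|$$

vanishes exactly at $p$, so it is a norm of $x-p$. For large $L$, Lemma 4 applies with $\mu=0$ to $z_j=\sum_{\ell(p)=j}\sigma(1-Lh_p)$. The absolute values use at most $2n+2d$ neurons, and the second layer uses $n$.

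In the Euclidean case, work in the affine hull of $P$, which has dimension less than $n$, and precompose with the orthogonal projection onto it. This projection does not increase distances. □

**Proposition 2.** *For the Euclidean norm, let $0<\varepsilon<1$ and $r+2\mu\le(1-\varepsilon)\delta$. Some standard two-hidden-layer ReLU network of size $O(\varepsilon^{-1/2}n\log n\log(n/\varepsilon))$ characterizes $D$, has confidence radius $\mu$, and is robust to attacks of size $r$. The constant is absolute.*

**Proof.** As above, work in the affine hull of $P$. Scale so that $\mu+\varepsilon\delta/2=1$. Then $\delta\ge r+2$ and $\mu\le1-\varepsilon$.

Split $P$ recursively into halves until singletons remain. For each set $S$ in this binary tree, let $V_S$ be the linear span of $S-S$. If $S'$ is the parent of $S$, choose an orthonormal basis of $V_{S'}\cap V_S^\perp$. It has at most $\#S'-\#S$ vectors. Each such vector $v$ gives an affine function $u(x)=v\cdot(x-p)$ that is the same for all $p\in S$. There are at most $n\lceil\log_2n\rceil$ functions in total. Those on the path from the root to $\{p\}$ form an orthonormal coordinate system centered at $p$, with fewer than $n$ members.

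Let $\gamma$ interpolate $t^2$ linearly between the nodes $0$ and $\pm\sqrt{\varepsilon/n}\,(1+\sqrt\varepsilon)^i$, $i\ge0$, up to the first node of modulus at least one, and continue it linearly. It uses $O(\varepsilon^{-1/2}\log(n/\varepsilon))$ neurons. The interpolation error on $[a,b]$ is at most $(b-a)^2/4$. Hence

$$t^2\le\gamma(t)\le(1+\varepsilon/4)t^2+\varepsilon/(4n)\quad\text{for }|t|\le1,$$

and $\gamma(t)\ge1$ for $|t|\ge1$.

Let $h_p$ be the sum of $\gamma\circ u$ along the path to $\{p\}$. Then $h_p(x)\ge1$ if $|x-p|\ge1$, and $h_p(x)\le1-\varepsilon/2$ if $|x-p|\le\mu$. Apply Lemma 4 to $z_j=(2/\varepsilon)\sum_{\ell(p)=j}\sigma(1-h_p)$, with $U_j$ a union of open unit balls. □

### 4.1. Computing Robust Neural Networks of Optimal Size

We begin with the obstruction. For $0<\rho<1$, let $K=\lceil\rho^{-1/2}\rceil$ and consider the following planar sets, where $i$ and $j$ are integers:

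$$P^+=\{(0,-i/K^2),(-i/K^2,0):0\le i<K\},\qquad P^-=\{(1,j/K),(j/K,1):|j|\le K\}.$$

Together they have $6K$ points, all in $B(0,2)$. Their differences include $(1,l/K^2)$ and $(l/K^2,1)$ for every integer $l$ with $|l|\le K^2$. Therefore, for every unit vector $\nu$, there are $p\in P^+$ and $q\in P^-$ with

$$|q-p|\le\sqrt2\qquad\text{and}\qquad|\nu\cdot(q-p)|\le\frac1{2K^2}\le\frac\rho2.\tag{3}$$

**Proposition 3.** *Let $\Omega$ be the open disc of radius $24/\rho$ centered at the origin. Let $g=\alpha_0+\sum_ic_i\sigma(\alpha_i)$ be a finite sum with affine functions $\alpha_i$. If $g>0$ on $P^+$ and $g<0$ on $P^-$, then the sets $\{g>0\}\cap\Omega$ and $\{g<0\}\cap\Omega$ are at Euclidean distance less than $\rho$.*

**Proof.** Suppose not, and let $C^+$ and $C^-$ be the closures of these sets in $\Omega$. They are at distance at least $\rho$. Using $\sigma(-t)=\sigma(t)-t$ and merging terms, we may assume that the sets $\{\alpha_i=0\}$, $i\ge1$, are distinct lines and that all $c_i\ne0$. Call these lines *creases*.

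The function $g$ is not differentiable at any point that lies on exactly one crease. So it cannot vanish on a neighborhood of a point of a crease. The intersection of a crease with $\Omega$ is therefore contained in $C^+\cup C^-$. Being connected, it lies in only one of these sets. Call the crease positive or negative accordingly.

Every segment $[p,q]$ with $p\in P^+$ and $q\in P^-$ meets a crease of each sign. Indeed, the first zero $a$ of $g$ on the way from $p$ to $q$ belongs to $C^+$. If $g$ were affine near $a$, it would be negative just after $a$, and then $a\in C^-$. So $a$ lies on a crease, which is positive. Starting from $q$ gives a negative crease.

Fix a positive crease meeting $B(0,2)$, with unit normal $\nu$, and choose $p,q$ as in (3). Take a negative crease meeting $[p,q]$, with unit normal $\nu'$ at an angle $\theta\le\pi/2$ from $\nu$. Two lines that meet $B(0,2)$ and form an angle $\theta>0$ intersect within distance $4/\sin\theta$ of the origin. Our two creases do not intersect in $\Omega$, so $\sin\theta\le\rho/6$. Thus $|\nu-\nu'|\le\sqrt2\sin\theta\le\rho/4$.

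The distance from $p$ to the negative crease is then at most

$$|\nu'\cdot(q-p)|\le\rho/2+\sqrt2\rho/4<\rho.$$

The nearest point of that crease lies in $\Omega$, and hence in $C^-$. Since $p\in C^+$, this is a contradiction. □

In particular, a standard ReLU network with one hidden layer cannot reach every $r<\delta$, whatever its width. The next result is the main construction.

**Proposition 4.** *Let $1\le K\le\sqrt n$ be an integer, and let $D$ have Euclidean separation at least $40d^2K^2$. For the Euclidean norm, some standard two-hidden-layer ReLU network of size $\lesssim kn/K$ characterizes $D$, has confidence radius $\mu_0$, and is robust to attacks of size $1$.*

**Proof.** Put $m=n/K$, so that $m\ge K$, and put $R=18d^2K$. We cover each class by bumps and let its logit be their sum.

*Step 1: clusters.* As long as some remaining point $c$ has at least $K^2$ remaining points in $B(c,8dK)$, remove these points and call them a *cluster* with center $c$. There are at most $n/K^2$ clusters, and each has a single label. Lemma 1 with $s=9dK$ covers the $\mu_0$-neighborhood of a cluster by a bump that vanishes outside $B(c,R)$. The total size is $\lesssim m$.

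*Step 2: crowded points.* Call a remaining point $p$ *crowded* if $\#(P\cap B(p,s))\ge Ks$ for some $s\ge K^2$. Choose one such ball for each crowded point. The radii in any disjoint subfamily add up to at most $m$. By (F3), the crowded points are covered by balls of total radius at most $3m$.

If there is a crowded point, then $n\ge K^3$, so $K^2\le m$. After Step 1, each crowded point has fewer than $K^2$ crowded points within distance $8dK$. Greedy coloring thus splits the crowded points of one class into at most $K^2$ sets, each with mutual distances at least $8dK$. Cutting these sets into groups of at most $K$ points gives at most $K^2+m\le2m$ groups. By Lemma 3, the $\mu_0$-neighborhood of the crowded points of each class is covered by a bump of size $\lesssim m$ that vanishes at distance greater than $1$ from them.

Call all other remaining points *sparse*. A sparse point $p$ satisfies

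$$\sum_{q\in P:\ \ell(q)\ne\ell(p)}\frac1{|p-q|^2}\le\int_{K^2}^\infty\frac{2\,\#(P\cap B(p,s))}{s^3}\,ds\le\frac2K.\tag{4}$$

*Step 3: bands.* Let $X(x)=v\cdot x$ and $Y(x)=v'\cdot x$, where $v,v'$ are independent, uniformly random unit vectors. Rank all points of $P$ by $X$, breaking ties by a fixed order. Call the intervals $[i,i+1)$, $i\in\mathbb Z$, *columns*. Mark a column if

- it contains $X(p)$ for a point $p$ whose rank is $1$, $n$ or a multiple of $K$; or
- it meets $[X(c)-R,X(c)+R]$ for a cluster center $c$.

At most $m+2+(2R+2)n/K^2\lesssim m$ columns are marked. Each column at distance at most $5$ from a marked column is declared to be a band. Each maximal run of the other columns is also a band. There are $\lesssim m$ bands. For $p\in P$, let $I_p$ be the band containing $X(p)$, which is bounded.

Suppose that $p,q\in P$ and $\operatorname{dist}(I_p,I_q)\le5$. We claim that

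$$|X(p)-X(q)|\le7\quad\text{if their ranks differ by at least }K,\text{ or if }I_p\text{ contains at least }K\text{ projected points}.\tag{5}$$

In either case, some marked column equals one of the two bands or lies between them. Both bands are then within distance $5$ of that column, so both are single columns. This proves (5).

*Step 4: blocked points.* For a class $j$ and a band $I$, let $O_{j,I}$ be the union of the following intervals:

- $[Y(q)-5,Y(q)+5]$, for every $q\in P$ with $\ell(q)\ne j$ and $\operatorname{dist}(I,I_q)\le5$;
- $[Y(c)-R-5,Y(c)+R+5]$, for every cluster center $c$ with $\ell(c)\ne j$ and $\operatorname{dist}(X(c),I)\le R+5$.

A sparse point $p$ is *blocked* if $Y(p)\in O_{\ell(p),I_p}$. We bound the probability of this event.

Fewer than $2K$ points have a rank that differs from that of $p$ by less than $K$. Ranks and bands depend only on $v$. By (F1), conditionally on $v$, each of these points blocks $p$ through an interval of the first kind with probability at most $5\sqrt d/K^2$. Any other point $q$ can do so only if $|X(p)-X(q)|\le7$ and $|Y(p)-Y(q)|\le5$, by (5). This has probability at most $35d/|p-q|^2$.

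If $p$ is blocked by the interval of the second kind belonging to $c$, then $I_p$ is within distance $5$ of a marked column, so it is a single column. Hence $|X(p)-X(c)|$ and $|Y(p)-Y(c)|$ are both at most $R+6$. The probability of this is at most

$$\frac{d(R+6)^2}{|p-c|^2}\lesssim\frac{K^2}{|p-c|^2}\le4\sum_{q\text{ in the cluster}}\frac1{|p-q|^2},$$

because the cluster has at least $K^2$ points, all with $|p-q|\le2|p-c|$. Adding these bounds and using (4), we find that $p$ is blocked with probability $\lesssim1/K$.

Let $Z$ be the number of ordered pairs $p,q\in P$ with different labels and $|X(p)-X(q)|\le7$. By (F1), $\mathbb EZ\le7\sqrt d\,m^2$. By Markov's inequality, we can fix $v,v'$ so that $Z\lesssim m^2$ and $\lesssim m$ points are blocked. Cover each blocked point using Lemma 1 with $s=\mu_0$. These bumps vanish at distance greater than $1$ from their centers, and their total size is $\lesssim m$.

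*Step 5: rectangles.* Fix $j$ and $I$, and consider the values $Y(p)$ of the unblocked sparse points with $\ell(p)=j$ and $I_p=I$. For each component of $\mathbb R\setminus O_{j,I}$ that contains some of these values, let $J$ be their convex hull, and form the rectangle $I\times J$. Note that $J\cap O_{j,I}=\emptyset$.

If $I$ contains fewer than $K$ projected points, it carries fewer than $K\le m$ rectangles. Otherwise, let $a$ be the number of points of class $j$ projected into $I$, and let $b$ be the number of points $q$ that give intervals of the first kind in $O_{j,I}$. By (5), $ab\le Z$. There are at most $m$ clusters, so the number of rectangles is at most

$$\min\{a,\,b+m+1\}\le\sqrt Z+m+1\lesssim m.$$

Lemma 2 now gives a bump of size $\lesssim m$ for all rectangles of class $j$. It is at least $1$ on the $\mu_0$-ball of every unblocked sparse point of that class.

*Step 6: separation of the supports.* Every data point has now been covered, with total size $\lesssim km$. It remains to check that supports of different classes are more than $1$ apart.

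The balls from Steps 1, 2 and 4 are centered at data points and have radius at most $R$. Two of them with different labels are more than $1$ apart, since $40d^2K^2>2R+1$.

Next, let $I\times J$ be a rectangle of class $j$, and recall that $X$ and $Y$ are $1$-Lipschitz. If $\ell(q)\ne j$, then $\operatorname{dist}(X(q),I)>5$ or $\operatorname{dist}(Y(q),J)>5$. So $B(q,1)$ is more than $2$ away from $[I\times J]_2$. The same argument, with $R+5$ in place of $5$, applies to the ball $B(c,R)$ of a cluster of another class.

Finally, let $I'\times J'$ be a rectangle of another class, and suppose that $\operatorname{dist}(I,I')\le5$. The endpoints of $J'$ are centers of intervals of the first kind in $O_{j,I}$, so they are more than $5$ away from $J$. Symmetrically, the endpoints of $J$ are more than $5$ away from $J'$. Hence $\operatorname{dist}(J,J')>5$. Thus the two rectangles are always more than $5$ apart in one coordinate, and $[I\times J]_2$ and $[I'\times J']_2$ are more than $1$ apart. Lemma 4 completes the proof. □

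We can now state the main result.

**Theorem 2.** *Let $d\ge2$ and let $\|\cdot\|$ be any norm on $\mathbb R^d$.*

*(a) Let $D$ have $n$ points, $k$ classes and separation $\delta$. For every $0<r<\delta$, there is a standard two-hidden-layer ReLU network that characterizes $D$, is robust to attacks of size $r$ on all of $\mathbb R^d$, and has size*

$$\lesssim k\big(\sqrt n+n\sqrt{r/\delta}\,\big).$$

*(b) If $r+2\mu\le(1-\varepsilon)\delta$ with $\varepsilon>0$, the network can also be given confidence radius $\mu$, with size at most $C(d,\varepsilon)\,k\big(\sqrt n+n\sqrt{(r+\mu)/\delta}\,\big)$.*

*(c) There is an absolute constant $c>0$ with the following property. For all $n\ge2$ and $0<r<\delta$, there is a dataset with $n$ points, two classes and separation $\delta$ such that every standard two-hidden-layer ReLU network that characterizes it and is robust to attacks of size $r$ has size at least*

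$$c\big(\sqrt n+n\sqrt{r/\delta}\,\big).$$

*This holds even if robustness is required only on the convex hull of the data.*

**Proof.** We prove (a) and (b) together, taking $\mu=0$ and $\varepsilon=1-r/\delta$ in (a). Put

$$K=\Big\lfloor\min\Big\{\sqrt n,\ \sqrt{\delta/(360d^4(r+\mu))}\Big\}\Big\rfloor.$$

Suppose that $K\ge1$. By (F2), choose coordinates in which

$$|x|\le\frac{\|x\|}{9d(r+\mu)}\le\sqrt d\,|x|.$$

The Euclidean separation is then at least $40d^2K^2$, and $\|x\|\le r+\mu$ implies $|x|\le\mu_0\le1$. Proposition 4 gives the required network, of size $\lesssim kn/K\lesssim k(\sqrt n+n\sqrt{(r+\mu)/\delta})$.

Suppose that $K=0$. Then $n\lesssim n\sqrt{(r+\mu)/\delta}$, so we may treat each point separately. Choose coordinates with $|x|\le\|x\|\le\sqrt d|x|$, and put $s=\varepsilon\delta/(6d)$. Cover each set $\{x:\|x-p\|\le\mu\}$ by at most $(1+6d/\varepsilon)^d$ Euclidean balls of radius $s$ centered in it. When $\mu=0$, one ball suffices. Apply Lemma 1 to every ball. Supports of different classes are at distance at least $\delta-2\mu-2\varepsilon\delta/3>r$ in the given norm, so Lemma 4 applies.

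To prove (c), scale so that $\delta=1$. For a standard network, labels are given by the sign of $g=z_1-z_2$. We use two datasets.

First, as in [8], place $n$ points on a line at unit spacing, with alternating labels. On that line, $g$ has at most $(d_1+1)(d_2+1)$ affine pieces, and it needs at least $n-1$. So the size is at least $2\sqrt{n-1}-2$.

Second, take a plane in $\mathbb R^d$ with the Auerbach coordinates of (F2). Put $\rho=r/\sqrt2$, and let $K=\lceil\rho^{-1/2}\rceil$, $P^\pm$ and $\Omega$ be as in Proposition 3. The sets $P^+$ and $P^-$ have separation exactly $1$ in the given norm. Since $\|x\|\le\sqrt2|x|$ on this plane, robustness forces points of opposite sign to be at Euclidean distance greater than $\rho$.

Let $N=\lfloor(n-3)/(6K)\rfloor$ and suppose that $N\ge1$. Translate $P^+$, $P^-$ and $\Omega$ by $(Li,Li^2)$ for $1\le i\le N$. No three centers are collinear. For large $L$, therefore, the discs are disjoint and no line meets three of them. Give the copies of $P^+$ label $1$ and those of $P^-$ label $2$. At least three data points remain. Give them label $1$ and place them far away in the plane, so that the convex hull contains all the discs.

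The input of each first-layer neuron is either constant on the plane or vanishes on a line. If $d_1<N/2$, some disc meets none of these lines. The first layer is affine on that disc, so there $g$ has the form considered in Proposition 3. This contradicts robustness. Hence

$$d_1\ge\frac N2\ge\frac n{12K}-1\ge\frac{n\sqrt r}{30}-1.$$

If $N<1$, the last expression is negative and the bound is trivial. The size is always at least one, so the worse of the two datasets proves (c). □

**Example 1.** *Fix $d\ge2$ and two classes. For $r\le\delta/n$, the optimal size is $\Theta(\sqrt n)$, as it is without robustness. For $r=\delta/\sqrt n$, it is $\Theta(n^{3/4})$. For $\delta/10\le r<\delta$, it is $\Theta(n)$. In this last range, Proposition 1 and Theorem 2(c) match for the Euclidean norm with constants independent of $d$.*

### 4.2. Adding a Threshold to the Output Layer

The definition of a network in [2] allows any output activation. The word "standard" cannot be dropped from Theorem 2(c). Call a network *thresholded* if its output activation is $\operatorname{sparsemax}\circ\,\sigma$, so that no label is assigned when all logits are nonpositive. This is the same as a standard network with a third hidden layer of $k$ neurons.

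**Theorem 3.** *For every dataset, every norm and every $0<r<\delta$, some thresholded two-hidden-layer ReLU network of size $O(\sqrt{knd}+kd)$ characterizes the dataset and is robust to attacks of size $r$. Conversely, for the Euclidean norm and $2\le d\le n$, there are a two-class dataset with $n$ points and an $r<\delta$ that require $\Omega(\sqrt{nd})$ hidden neurons in every standard or thresholded ReLU network, of any depth. The constants are absolute.*

**Proof.** Let $Q$ be a class with $n'\ge1$ points, and let $X$ be a linear function that is injective on $Q$. Order $Q$ by $X$ and cut it into consecutive blocks of $K=\lceil\sqrt{n'/d}\rceil$ points, the last possibly smaller. Write $p_{s,a}$ for the $a$-th point of block $s$. Choose vectors $v_{a,i}$ for $1\le a\le K$ and $0\le i\le d$, and associate with block $s$ the hyperplanes $v_{a,i}\cdot(x-p_{s,a})=0$.

For generic vectors, any $d+1$ hyperplanes of one block meet only at $p_{s,a}$ if they all have the same index $a$, and have no common point otherwise. To verify the latter assertion, consider hyperplanes with normals $v_0,\dots,v_d$ through points $q_0,\dots,q_d$, where $q_0\ne q_1$. The determinant of the augmented system is a polynomial in the normals, and it suffices to show that it is not identically zero. Choose a basis $v_1,\dots,v_d$ with $v_1\cdot(q_0-q_1)\ne0$. The last $d$ hyperplanes meet at a point $y\ne q_0$, and $v_0=y-q_0$ makes the determinant nonzero.

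Enclose the $X$-ranges of the blocks in the interiors of disjoint compact intervals $I_s$. Let $w_a:\mathbb R\to[0,1]$ be a sum of trapezoids, one for each block that has an $a$-th point, equal to $1$ on the range of that block and supported in $I_s$. Let $\beta_{a,i}$ equal $v_{a,i}\cdot p_{s,a}$ on each such $I_s$, and extend it as in Lemma 2. Put

$$F(x)=-d+\sum_{a,i}\sigma\Big(w_a(X(x))-L\,\big|v_{a,i}\cdot x-\beta_{a,i}(X(x))\big|\Big).$$

By (1), this uses at most $4\lceil n'/K\rceil+2d$ neurons in the first layer and $3K(d+1)$ in the second. The total is $O(\sqrt{n'd}+d)$.

We have $F\ge1$ on $Q$. If $F(x)>0$, then at least $d+1$ summands are positive, so $x$ satisfies $d+1$ equations of one block up to an error of $1/L$. For large $L$, this excludes the inconsistent systems and forces $x$ to be as close to $Q$ as we wish. Lemma 4 therefore applies to the functions $\sigma(F)$ of the different classes. Summing the sizes and using the Cauchy–Schwarz inequality gives the upper bound.

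For the converse, suppose that $W\ge1$ hidden neurons suffice for all two-class datasets with $n$ points and all $r<\delta$. There are finitely many architectures of this size, each with at most $(W+2)(W+d+1)$ parameters. For both kinds of output, having a given label is a semialgebraic condition on the input and the parameters.

Put $N=\lfloor n/2\rfloor$ and fix centers $c_1,\dots,c_N$ at mutual distance at least $4$. Consider the networks for which there are unit vectors $u_1',\dots,u_N'$ such that each $c_i+u_i'$ has label $1$ and each $c_i-u_i'$ has label $2$. By (F4), choose such a tuple $u'$ as a semialgebraic function of the parameters. The set $E\subseteq(S^{d-1})^N$ of chosen tuples has dimension at most $(W+2)(W+d+1)$.

Take any $u\in(S^{d-1})^N$, and give $c_i+u_i$ label $1$ and $c_i-u_i$ label $2$. Add a distant point if $n$ is odd. This dataset has separation $2$. For a network that characterizes it and is robust to attacks of size $r<2$, the chosen tuple satisfies $|u_i'+u_i|>r$, and hence $|u_i'-u_i|^2<4-r^2$. Letting $r\to2$ shows that $E$ is dense. By (F4),

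$$(W+2)(W+d+1)\ge N(d-1)\ge nd/6.$$

Since $d\le\sqrt{nd}$, this gives $W=\Omega(\sqrt{nd})$. □

## 5. Conclusions and Future Work

The existence theorem of [2] holds for ReLU networks, for every norm and every $r<\delta$. In fixed dimension, the worst-case size of a standard two-hidden-layer network is $\Theta(\sqrt n+n\sqrt{r/\delta})$. Robustness thus costs only a constant factor up to $r=\delta/n$, and its cost grows as $\sqrt r$ beyond that point. As $r$ approaches $\delta$, one hidden layer can fail at every width and two need linearly many neurons. One further threshold per class achieves the order of size that is optimal among all depths.

Three questions remain open. The constants in Theorem 2(a) and (c) differ by a polynomial in $d$, and we removed this gap only for the Euclidean norm with $r$ comparable to $\delta$. The lower bound is proved for two classes, and with more logits, ties between other classes might be used to reduce the size. Finally, we have not bounded the magnitude of the weights, and the optimal size under such a bound may be larger.

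## References

1. Szegedy, C.; Zaremba, W.; Sutskever, I.; Bruna, J.; Erhan, D.; Goodfellow, I.; Fergus, R. Intriguing properties of neural networks. *arXiv* **2013**, arXiv:1312.6199.
2. Paluzo-Hidalgo, E.; Gonzalez-Diaz, R.; Gutiérrez-Naranjo, M.A.; Heras, J. Simplicial-Map Neural Networks Robust to Adversarial Examples. *Mathematics* **2021**, *9*, 169.
3. Leino, K.; Wang, Z.; Fredrikson, M. Globally-Robust Neural Networks. In Proceedings of ICML, 2021; arXiv:2102.08452.
4. Paluzo-Hidalgo, E.; Gonzalez-Diaz, R.; Gutiérrez-Naranjo, M.A.; Heras, J. Optimizing the Simplicial-Map Neural Network Architecture. *J. Imaging* **2021**, *7*, 173.
5. Hong, R.; Ghoukasian, H.; Kratsios, A. A Closed-Form Formula for Consistent Lipschitz Regression on Metric Spaces with Sparse Neural Network Realizations. *arXiv* **2026**, arXiv:2609.03129.
6. Brunck, F.; Hertrich, C.; Ruess, K.; Stade, J.; Yehudayoff, A. Two ReLU Layers is All You Need. *arXiv* **2026**, arXiv:2610.28587.
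7. Huang, G.-B. Learning capability and storage capacity of two-hidden-layer feedforward networks. *IEEE Trans. Neural Netw.* **2003**, *14*, 274–281.
8. Yun, C.; Sra, S.; Jadbabaie, A. Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity. In Proceedings of NeurIPS, 2019; arXiv:1810.07770.
9. Yu, L.; Gao, X.-S.; Zhang, L. Optimal Robust Memorization with ReLU Neural Networks. In Proceedings of ICLR, 2024.
10. Egosi, A.; Yehudai, G.; Shamir, O. Logarithmic Width Suffices for Robust Memorization. In Proceedings of COLT, PMLR 291, 2025; pp. 1638–1690.
11. Kim, Y.; Moon, C.; Yun, C. The Cost of Robustness: Tighter Bounds on Parameter Complexity for Robust Memorization in ReLU Nets. In Proceedings of NeurIPS, 2025; arXiv:2510.24643.
12. Bloom, B.H. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM* **1970**, *13*, 422–426.
13. Kaufman, R. On Hausdorff dimension of projections. *Mathematika* **1968**, *15*, 153–155.
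14. Sontag, E.D. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Comput.* **1997**, *9*, 337–348.
15. Martins, A.F.T.; Astudillo, R.F. From Softmax to Sparsemax: A Sparse Model of Attention and Multi-Label Classification. In Proceedings of ICML, 2016.
16. Tomczak-Jaegermann, N. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*; Longman: Harlow, UK, 1989.
17. van den Dries, L. *Tame Topology and O-minimal Structures*; Cambridge University Press: Cambridge, UK, 1998.
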